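# Trading equivariance for universality in structural message-passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural message-passing (SMP) propagates one-hot node identifiers through layers that commute with every relabelling of the nodes. It was introduced to combine the universality of networks that use identifiers with the symmetry of those that do not. These goals are in fact incompatible: two graphs on 24 nodes contradict the universality theorem stated for SMP. We therefore ask how much of the symmetry a universal network can keep. Consider layers that are equivariant to a subgroup $\Gamma$ of the $n!$ relabellings, on graphs of degree at most $d$ and diameter at most $D$. We prove that the largest subgroup allowing universality at depth $4D+T$ satisfies
$$\log|\Gamma|=\tilde\Theta\big(n/d+\sqrt{nT}\big)\qquad(8\le d<n,\ 1\le T\le n).$$
For unrestricted depth and $d\ge\log^2 n$, the answer is $\log|\Gamma|=\Theta(n)$. The upper bounds cover every permutation group, width and aggregation function. The lower bounds are attained by explicit products of cyclic groups, with a single channel.

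## 1 Introduction

Message-passing neural networks (MPNNs) can be run in two regimes. Without node identifiers, they are permutation equivariant, but no more discriminative than colour refinement [2, 3]. With identifiers, they can compute any function of a connected graph once their depth exceeds its diameter [4]. However, nothing in the architecture then relates the $n!$ ways of assigning identifiers to the same graph.

Vignac, Loukas and Frossard [1] proposed structural message-passing to obtain both advantages. Each node holds a *local context*, a matrix with one row per identifier, and relabelling the nodes only permutes these rows. Their Theorem 2 states that, with sufficiently powerful equivariant layers, $D+1$ rounds let every node recover any graph of diameter $D$.

We show that this statement fails, whatever the depth and width. Since it becomes true when equivariance is dropped, a quantitative question arises: *how large can the symmetry group of a universal SMP be?*

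We answer it up to logarithmic factors, for every depth budget and every degree bound $d\ge 8$. At depth $D+1$ and without a degree bound, the best groups have order $\exp(\tilde\Theta(\sqrt n))$, and a single cyclic group reaches this size. Sparsity and additional layers both allow larger groups. Depth eventually stops helping, however: a network that is universal on all graphs keeps at most $2^{O(n)}$ symmetries. The identifier assignments then still fall into $(n!)^{1-o(1)}$ classes that its equivariance does not relate.

**Notation.** Input graphs are simple, connected and unattributed. Their nodes are the identifiers $V=\{1,\dots,n\}$, and $N_i$ is the set of neighbours of $i$. The class $\mathcal G(d,D)$ contains all such graphs with degree at most $d$ and diameter at most $D$. A permutation $\gamma\in\mathfrak S_n$ relabels a graph $G$ into $\gamma G$, and acts on $U\in\mathbb R^{n\times c}$ by $(\gamma U)[\gamma j,:]=U[j,:]$. Logarithms are in base two, and $\tilde\Theta$ hides powers of $\log n$.

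## 2 Related work

### 2.1 Networks with full equivariance or with none

The fast implementation of SMP is no stronger than provably powerful graph networks [1, Proposition 2]. Weisfeiler–Lehman (WL) bounds are also known for subgraph networks, which likewise store one vector per pair of nodes [5, 6]. These results concern specific aggregation rules. General SMP is not bounded by any fixed level of the WL hierarchy, because a node adjacent to all others can read the whole graph in two layers.

At the other extreme, arbitrary or random identifiers give universality at the expense of equivariant layers [4, 7, 8]. Soeteman et al. [9] study networks whose output must not depend on the identifiers, and show that sum aggregation with arbitrary update functions expresses every local node query. We constrain the layers rather than the output.

### 2.2 Computation with partial symmetry

Huang, Levie and Villar [10] analyse a bias–variance trade-off between subgroups when learning on a fixed graph. Goel et al. [11] obtain equivariance to a chosen subgroup through symmetry-breaking inputs. Closest to our question is the programme of Dawar and Wilsenach [12], who treat symmetry as a resource for circuits and prove lower bounds for particular groups, such as products of alternating groups (see also [13]). Our bounds assume nothing about the group except its order. We know of no earlier result of this kind for graph networks.

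Our hard graphs come from the construction of Cai, Fürer and Immerman [14], in the form used by Fürer [15] and Roberson [16]. Moving their twist by permutations from a restricted group is the idea behind the games of [12]. Our contribution is to find such graphs inside every large group, together with matching constructions. The use of small cells in these constructions is related to the identification of graphs with small colour classes [17].

## 3 Structural message-passing with partial symmetry

### 3.1 Method

Fix a subgroup $\Gamma\le\mathfrak S_n$. A *$\Gamma$-SMP* of depth $L$ has three components.

**Initialization.** Node $i$ starts from its one-hot encoding $U_i^{(0)}=\mathbb 1_i\in\mathbb R^{n\times1}$.

**Layers.** The local contexts are updated by
$$U_i^{(l+1)}=f^{(l)}\Big(U_i^{(l)},\{U_k^{(l)}\}_{k\in N_i}\Big)\in\mathbb R^{n\times c_{l+1}}.$$
Here $f^{(l)}$ is any function of a matrix and a multiset of matrices such that $f^{(l)}(\gamma U,\{\gamma U_k\})=\gamma f^{(l)}(U,\{U_k\})$ for all $\gamma\in\Gamma$. By induction,
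$$U^{(l)}_{\gamma i}(\gamma G)=\gamma\,U_i^{(l)}(G)\qquad(\gamma\in\Gamma).\tag{1}$$

**Pooling.** Node $i$ outputs $\sigma(U_i^{(L)})$, where $\sigma$ is $\Gamma$-invariant. The output for the graph is any function of the node outputs.

For $\Gamma=\mathfrak S_n$, this covers all the message, aggregation and update functions allowed by [1, Theorem 1]. For trivial $\Gamma$, it is message-passing with identifiers.

### 3.2 Analysis

A network is *complete* on a class of graphs if non-isomorphic members always receive different lists of node outputs. Completeness is necessary for universality. Our constructions achieve more: node $i$ outputs the isomorphism type of the rooted graph $(G,i)$, from which any invariant or equivariant target can be computed. All proofs are in the appendix.

**Full equivariance.** We start with the original model.

**Proposition 1.** *For every $n\ge24$, there are two non-isomorphic connected graphs on $n$ nodes, of degree at most $7$, on which every $\mathfrak S_n$-SMP gives each node the same final context up to a permutation of its rows.*

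This contradicts Theorem 2 and Corollary 1 of [1]. The proof given there encodes the known subgraph by unit vectors that are orthogonal exactly on edges, and assumes that this can be done equivariantly. In a triangle, however, (1) forces the two neighbours of $i$ to have equal rows in $U_i$, although they are adjacent. The equivariance theorem and the experiments of [1] are unaffected.

**Symmetry against depth and degree.** Call $\Gamma$ *$(d,T)$-universal* if, for every $D$, some $\Gamma$-SMP of depth at most $4D+T$ is complete on $\mathcal G(d,D)$. The value $T=\infty$ places no restriction on depth. Let $g(n,d,T)$ be the largest order of a $(d,T)$-universal subgroup of $\mathfrak S_n$.

**Theorem 1 (Trade-off).** *There are absolute constants $c,C>0$ such that, for $8\le d<n$ and $1\le T\le n$,*
$$c\Big(\frac nd+\sqrt{nT}\Big)\le\log g(n,d,T)\le C\Big(\frac nd+\sqrt{nT}\Big)\log^4n.$$
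*Moreover, some group with $\log|\Gamma|\ge c(n/d+\sqrt n)$ admits complete networks of depth $D+1$ for every $D$.*

In particular, at the depth $D+1$ considered in [1], the answer is $\tilde\Theta(n/d+\sqrt n)$.

The difficulty in the upper bound is that $\Gamma$ can link identifiers to each other. For example, if $\mathfrak S_m$ acts on $m$ points together with their pairs, a context can store any graph on the $m$ points. A hard graph must therefore be placed where no row records information about two of its parts at once. A counting argument shows that such a place exists once $\log|\Gamma|$ is somewhat larger than $\sqrt{nT}$. The term $n/d$ is the cost of connecting the remaining identifiers symmetrically within the degree bound.

**Unrestricted depth.** For $T$ close to $n$, the logarithms in Theorem 1 hide the difference between $2^{n}$ and $n!$. The next result separates the two.

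**Theorem 2 (Saturation).** *There is an absolute constant $C$ such that, for $8\le d<n$,*
$$\lfloor n/2\rfloor\le\log g(n,d,\infty)\le n\log144+C\Big(\frac nd+\sqrt n\Big)\log^2n.$$
*Hence $g(n,d,\infty)=2^{\Theta(n)}$ whenever $d\ge\log^2n$.*

## 4 Constructions

Partition $V$ into *cells*, each of which is a singleton or a copy of a prime field $\mathbb F_p$. The associated *cell group* translates each cell independently. The cells are fixed in advance and need not bear any relation to the input graph.

**Flooding.** For some cell groups, a context can store everything that a node has seen.

**Proposition 2.** *Let $\Gamma$ be a cell group whose non-singleton cells (a) have pairwise distinct sizes, or (b) all have the same size $p>d$. There is a $\Gamma$-SMP of depth $D+1$ and width one in which every node $i$ of every $G\in\mathcal G(d,D)$ outputs the isomorphism type of $(G,i)$.*

**Aligning cells.** When small primes are repeated, this is no longer possible. The nodes can instead align cells of equal size by passing coordinates along the edges between them.

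**Proposition 3.** *Let $\Gamma$ be a cell group with at most $m\ge1$ cells of each prime size. The conclusion of Proposition 2 holds with depth $4D+2m$, for every $d$.*

Table 1 summarizes the resulting picture.

*Table 1: Largest symmetry compatible with completeness. For comparison, $\log|\mathfrak S_n|\sim n\log n$.*

| Depth | Largest $\log\lvert\Gamma\rvert$ | Attained by |
|---|---|---|
| $D+1$ | $\tilde\Theta(n/d+\sqrt n)$ | $\mathbb Z_p^{\lfloor n/p\rfloor}$ with $d<p\le 2d$, or $\mathbb Z_2\times\mathbb Z_3\times\mathbb Z_5\times\cdots$ |
| $4D+T$ | $\tilde\Theta(n/d+\sqrt{nT})$ | the first group above, or $\mathbb Z_2^m\times\mathbb Z_3^m\times\cdots$ with $m=\Theta(T)$ |
| any, with $d\ge\log^2n$ | $\Theta(n)$ | $\mathbb Z_2^{\lfloor n/2\rfloor}$ |

## 5 Conclusion

We determined, up to logarithmic factors, how much equivariance a universal SMP can keep as a function of depth and degree. As in [1], the layers are arbitrary functions, so our constructions concern representation and make no claim about training. Our upper bounds concern worst-case identifier assignments, and do not exclude success with high probability under random ones. Two questions remain open: the exact logarithmic factor in Theorem 1, and whether $g(n,d,\infty)=2^{O(n)}$ also holds for constant $d$.

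## Appendix A. Proof of Proposition 1

We prove a more general lemma, which is also used for both theorems.

### A.1 Frames and twisted graphs

Let $X$ be either a cycle $C_K$, with $p$ any prime, or the triangular prism, with $p=2$. For a vertex $v$ of $X$, let $A_v$ be the space of vectors in $\mathbb F_p^{E(X)}$ that are supported on the edges at $v$ and sum to zero. Thus $A_v\cong\mathbb Z_p$ for the cycle and $A_v\cong\mathbb Z_2^2$ for the prism.

A *frame for $X$ in $\Gamma$* consists of a subgroup $\Lambda\le\Gamma$ together with:

- disjoint sets $B_v\subseteq V$, each identified with $A_v$, which $\Lambda$ preserves and on which it acts by translations; their union is the *core*;
- a $\Lambda$-invariant graph $R$ on the identifiers outside the core;
- for some or all $v$, distinct *anchors* $z_v$ outside the core, fixed by $\Lambda$.

We require the following condition.

> $(\ast)$ For each $j\in V$ there is a vertex $v(j)$ of $X$ such that, for all $v\ne v(j)$ and $a\in A_v$, some element of $\Lambda$ fixes $j$, translates $B_v$ by $a$, and fixes the rest of the core pointwise.

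For $\tau\in\mathbb F_p^{E(X)}$, build $G_\tau$ from $R$ as follows. Join each anchor $z_v$ to all of $B_v$. For each edge $e=vw$ of $X$, join $a\in B_v$ to $b\in B_w$ if $a_e+b_e=\tau_e$. We write $G_e$ when $\tau$ is the indicator $\delta_e$ of an edge $e$, which we call the *twist*.

**Lemma 1.** *The graphs $G_0$ and $G_e$ are not isomorphic. Consider a $\Gamma$-SMP of depth $L$, and assume $K\ge2L+2$ if $X=C_K$. Then for every $i$ there is $\gamma\in\Gamma$ with $U_i^{(L)}(G_0)=\gamma U_i^{(L)}(G_e)$. In particular, all node outputs agree.*

*Proof.* **Non-isomorphism.** We count homomorphisms, following [16]. Contracting every $B_v$ to $v$ maps each $G_\tau$ onto the same graph $Q$. The lifts to $G_\tau$ of a homomorphism $X\to Q$ are the solutions of a system of equations of the form $a_f+b_f=\tau_f$, with unknowns in the spaces $A_v$. For $\tau=0$ the system is homogeneous, so it has at least as many solutions as for $\tau=\delta_e$. For the inclusion $X\to Q$ and $\tau=\delta_e$, summing all equations gives $0=1$. Hence $X$ has strictly more homomorphisms to $G_0$ than to $G_e$.

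**Moving the twist.** An element as in $(\ast)$ maps $G_\tau$ to $G_{\tau+a}$. Taking $a=\delta_{e'}-\delta_e$ moves the twist between two edges $e,e'$ at $v$. Repeating this along a path gives the following statement.

> (M) Let $j\in V$, and let $S\subseteq V(X)$ contain $v(j)$. Suppose that $X-S$ is connected and that $e$ and $e'$ each have an end outside $S$. Then some $\gamma\in\Lambda$ with $\gamma G_e=G_{e'}$ fixes $j$ and every point of $\bigcup_{v\in S}B_v$.

For $S=\{v(j)\}$, the hypotheses hold for all $e,e'$. If the resulting $\gamma$ also fixes $i$, then (1) shows that $U_i^{(l)}(G_e)$ and $U_i^{(l)}(G_{e'})$ have the same row $j$, for every $l$.

**Induction.** Let $\operatorname{dist}(v,e)$ be the distance in $X$ from $v$ to the nearer end of $e$. Put $r_l=l$ for the cycle and $r_l=1$ for the prism. Say that $e$ is *$l$-far* from $i$ if $i$ is outside the core, or if $i\in B_v$ and $\operatorname{dist}(v,e)\ge r_l$. For $l\le L$, every node has an $l$-far edge. We claim that, for $l\le L$,
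$$U_i^{(l)}(G_e)=U_i^{(l)}(G_0)\quad\text{whenever $e$ is $l$-far from $i$.}$$

This is clear for $l=0$. Assume it for some $l<L$. Suppose that $i$ has the same neighbours in $G_{e'}$ and $G_0$, and that $e'$ is $l$-far from $i$ and from all these neighbours. The next layer then receives identical inputs at $i$, so
$$U_i^{(l+1)}(G_{e'})=U_i^{(l+1)}(G_0).\tag{2}$$
Now let $e$ be $(l+1)$-far from $i$. There are four cases.

1. If $i$ is neither in the core nor an anchor, (2) applies with $e'=e$.
2. If $i=z_v$, (2) applies to any $e'$ with $\operatorname{dist}(v,e')\ge r_l$. For each row $j$, use (M) with $S=\{v(j)\}$. Since $\Lambda$ fixes $i$, row $j$ of (2) transfers from $e'$ to $e$.
3. If $i\in B_v$ and $X$ is a cycle, then $\operatorname{dist}(v,e)\ge l+1$, and (2) applies with $e'=e$.
4. If $i\in B_v$ and $X$ is the prism, (2) applies to the edge $e'$ joining the two vertices at distance two from $v$. For each row $j$, use (M) with $S=\{v,v(j)\}$. This is allowed because the prism is 3-connected and neither $e$ nor $e'$ contains $v$. The permutation fixes $i$, so row $j$ transfers again.

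This proves the claim. Finally, given $i$ and any $e$, choose $e'$ that is $L$-far from $i$. Statement (M) with $j=i$ gives $\gamma$ fixing $i$ with $\gamma G_e=G_{e'}$. Then $\gamma U_i^{(L)}(G_e)=U_i^{(L)}(G_{e'})=U_i^{(L)}(G_0)$. ∎

### A.2 Conclusion

Let $X$ be the prism and choose six disjoint sets $B_v$ of four identifiers. Let $\Lambda=\bigoplus_vA_v$ translate them and fix all other identifiers. Condition $(\ast)$ holds with $v(j)=v$ for $j\in B_v$, and $v(j)$ arbitrary otherwise. If $n>24$, let $R$ be a path, one end of which is the only anchor.

Each core node has two neighbours in each of the three adjacent sets, so all degrees are at most $7$. Any two elements of $A_v$ agree on some edge at $v$ and hence have a common neighbour, so the graphs are connected. Lemma 1 with $\Gamma=\mathfrak S_n$ completes the proof. ∎

## Appendix B. Proofs of Propositions 2 and 3

It suffices to define contexts on $\mathcal G(d,D)$ that satisfy (1), such that each context is determined by the previous contexts of the node and its neighbours. This defines equivariant layers on the inputs that occur. These inputs form a $\Gamma$-invariant set, and we set the layers to zero elsewhere.

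### B.1 Proof of Proposition 2

Let $E_i^{(0)}=\emptyset$ and
$$E_i^{(l+1)}=E_i^{(l)}\cup\bigcup_{k\in N_i}\big(E_k^{(l)}\cup\{ik\}\big).$$
The states $x=(i,E_i^{(l)})$ are computed locally and equivariantly, and $E_i^{(D+1)}=E(G)$. We only need to encode them injectively and equivariantly in $\mathbb R^n$.

We claim that the stabilizer $\Gamma_x$ is the pointwise stabilizer of some set $F_x\ni i$. In case (a), $\Gamma$ is a product of cyclic groups of distinct prime orders. Every subgroup is the product of some of the factors, and we take for $F_x$ the union of the remaining cells.

In case (b), let $F_x$ consist of $i$ and the ends of the edges in $E_i^{(l)}$. If $\gamma\in\Gamma_x$ fixes a node, it permutes that node's at most $d$ neighbours in $E_i^{(l)}$. All its cycles have length $1$ or $p>d$, so it fixes them. By connectivity it fixes $F_x$ pointwise. Conversely, any element fixing $F_x$ pointwise fixes $x$.

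Choose one state $x$ in each orbit. Let $u_x\in\mathbb R^n$ have distinct nonzero entries on $F_x$ and zeros elsewhere, using different values for different orbits. Its stabilizer is $\Gamma_x$, so $\gamma x\mapsto\gamma u_x$ is well defined, injective and equivariant. ∎

### B.2 Proof of Proposition 3

A single channel can store a symbol from any finite alphabet in each row. A node stores an identifier, including its own, by marking the corresponding row. Cell names and differences between two elements of one cell are $\Gamma$-invariant, so layers may use them freely. Nodes retain everything they have computed.

In a *broadcast*, every node writes a set of symbols in each row, and row-wise unions are propagated for $D$ layers. Afterwards, all nodes know the row-wise union over the whole graph.

**Step 1: links ($1+D$ layers).** Node $k$ computes its degree vector $(|N_k\cap B|)_B$, indexed by cells, and broadcasts it in row $k$. Call a cell *regular* if it has prime size and the degree vector is constant on it. Two distinct regular cells are *linked* if the bipartite graph between them is neither empty nor complete.

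If the two degrees in this bipartite graph are $r$ and $r'$, then $r|B|=r'|B'|$ with $0<r<|B'|$. Primality gives $|B|=|B'|$ and $r=r'$. Each component of the link relation on regular cells therefore has at most $m$ cells, all of the same size $p$. By a fixed rule on cell names, all nodes select the same root cell $B_0$ and spanning tree in each component.

**Step 2: coordinates ($m-1+D$ layers).** We define $y(k)\in B_0\cong\mathbb F_p$ for the nodes of a component. On $B_0$, put $y(k)=k$. If $k$ lies in a cell with parent $B^-$ and has $r$ neighbours there, put
$$y(k)=r^{-1}\sum_{i\in N_k\cap B^-}y(i).$$
This is defined because $0<r<p$, and it commutes with translations of $B_0$. Node $k$ broadcasts the name of its cell in row $y(k)$, so that all nodes learn every set $y(B)$.

Call the component *free* if $y(B)=B_0$ for all its cells. In that case, $y$ maps each cell bijectively to $B_0$.

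**Step 3: names ($m-1+D$ layers).** In a component that is not free, colour $k\in B_0$ by the set of cells $B$ with $k\in y(B)$. This colouring is not constant, since some $y(B)$ is a nonempty proper subset of $B_0$. Going down the tree, colour each node by the multiset of colours of its neighbours in the parent cell.

The colouring remains non-constant on every cell. Indeed, a colour class $S$ of the parent has $0<|S|<p$ and sends $r|S|$ edges to the child. This number is not divisible by $p$, so the nodes of the child cannot all have equally many neighbours in $S$. Each node $k$ broadcasts its colour in row $k$.

Every non-singleton cell $B$ outside the free components now carries a non-constant colouring known to all nodes, given either by this step or by the degree vectors. Since $|B|$ is prime, the cyclic shifts of this colouring are distinct. The lexicographically least one selects an origin $o_B\in B$ equivariantly. Give $k\in B$ the invariant *name* $(B,k-o_B)$. A node in a singleton cell is named by its cell.

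**Step 4: edges ($1+D$ layers).** In a free component, each $j\in B_0$ gives the nodes distinct *relative names* $(B,y(k)-j)$, where $B$ is the cell of $k$. Neighbours exchange their identifiers and values of $y$. For each $j\in B_0$, every node of the component writes in row $j$ its edges to the component and to named nodes, using names relative to $j$ inside the component. Named nodes write their edges to other named nodes in every row. All these lists are broadcast.

**Readout.** Choose one row $j\in B_0$ for each free component. Every node then has a distinct name, and the lists contain all edges except those between different free components. Cells in different components are not linked, so these remaining edges are determined by the degree vectors. Node $i$ also knows its own name, and thus obtains a copy of $(G,i)$. Its isomorphism type does not depend on the rows chosen.

Every step commutes with $\Gamma$, and the total depth is $4D+2m$. ∎

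## Appendix C. Proof of Theorem 1

### C.1 Lower bound

Let $m=\max(1,\lfloor T/4\rfloor)$ and $x=\sqrt{n/m}\ge2$. Take $m$ cells for every prime $p\le x$. They use at most $mx^2=n$ identifiers, and the other identifiers become singletons. By Chebyshev's estimate,
$$\log|\Gamma|=m\sum_{p\le x}\log p=\Omega(mx)=\Omega(\sqrt{nT}).$$
If $m=1$, Proposition 2(a) gives depth $D+1$. Otherwise Proposition 3 gives depth $4D+2m\le4D+T$.

If $n\ge2d$, choose a prime $d<p\le2d$ and take $\lfloor n/p\rfloor\ge n/(4d)$ cells of size $p$. Proposition 2(b) gives depth $D+1$. If $n<2d$, the term $n/d$ is dominated by $\sqrt n$. Taking the larger of the two groups proves both lower bounds of the theorem.

### C.2 From independent rotors to frames

A *rotor* is a set $B\subseteq V$ together with a regular permutation group $A$ on $B$. It is a *$p$-rotor* if $A\cong\mathbb Z_p$, and a *square* if $A\cong\mathbb Z_2^2$. A group $H$ *has* this rotor if every element of $A$ is the restriction of an element of $H$.

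Disjoint rotors $(B_t,A_t)$ are *independent in $H$* if every element of each $A_t$ is the restriction of an element of $H$ that fixes the other rotors pointwise. Put $D_0=2\lfloor\log n\rfloor+2$.

**Lemma 2.** *Let $X$ and $p$ be as in Appendix A, let $K=|V(X)|$, and let $d\ge8$. Suppose that $H\le\Gamma$ moves $s$ identifiers and has more than*
$$\frac{16s}{d}+4\sqrt{\frac{Ks}{p}}$$
*independent rotors with groups isomorphic to $A_v$. Then $\Gamma$ has a frame for $X$ whose graphs $G_\tau$ belong to $\mathcal G(d,D_0)$.*

*Proof.* **Step 1: small orbits.** Consider the elements of $H$ that act on every $B_t$ as an element of $A_t$. They form a group mapping onto the $\mathbb F_p$-space $\bigoplus_tA_t$. A Sylow $p$-subgroup $P$ of this group still maps onto it.

Each orbit of the $p$-group $P$ has nested invariant partitions into blocks of sizes $1,p,p^2,\dots$. Put $w=\lfloor d/4\rfloor\ge d/8$. Summing a geometric series, at most $2s/w$ blocks have size greater than $w$. Process these blocks from largest to smallest, each time passing to the subgroup that preserves each of the block's $p$ children. Each step has index at most $p$. We obtain $P'\le P$ with orbits of size at most $w$ and index at most $p^{16s/d}$.

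The image of $P'$ has codimension at most $16s/d$. It therefore spans the whole space together with at most $16s/d$ of the summands $A_t$. Discard those rotors, and let $I$ index the others. The map $\pi:P'\to A_I=\bigoplus_{t\in I}A_t$ is onto, and
$$4\sqrt{Ks/p}<|I|\le s/p.$$

**Step 2: linear forms recorded by identifiers.** For $j\in V$, let $W_j$ be the space of linear forms on $A_I$ that vanish on $\pi(P'_j)$, where $P'_j$ is the stabilizer of $j$. Then $|W_j|=|A_I:\pi(P'_j)|$ is at most the size of the orbit of $j$. Since $A_I$ is abelian, $W_j$ depends only on this orbit. Hence $\bigcup_jW_j$ contains at most $s$ nonzero forms, and at most $s/(p-1)\le2s/p$ up to scalar multiples.

The *support* of a form is the set of $t$ such that it is nonzero on $A_t$. For each of these forms, up to scalars, whose support has at least two elements, join two elements of its support by an edge. This defines a graph on $I$ with at most $2s/p$ edges. By Turán's theorem, it has a stable set of size at least
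$$\frac{|I|^2}{|I|+4s/p}\ge\frac{16K}{5}.$$
Fix a stable set $J$ of size $2K$.

**Step 3: each identifier constrains at most one rotor.** Fix $j$. The forms in $W_j$ supported in $J$ form a subspace, and by the choice of $J$, each has support of size at most one. Since the subspace is closed under addition, they are all supported on a single index $t(j)$, which is arbitrary if the subspace is zero. This subspace is the annihilator of the projection of $\pi(P'_j)$ to $\bigoplus_{t\in J}A_t$. That projection therefore contains $A_t$ for every $t\in J\setminus\{t(j)\}$.

Use $K$ rotors of $J$ as the sets $B_v$, and take one anchor from each of the other $K$. Let $\Lambda$ be the subgroup of $P'$ that fixes these other rotors pointwise. The preceding paragraph gives $(\ast)$.

**Step 4: the remaining edges.** Arrange the orbits of $\Lambda$ outside the core as the vertices of a binary tree of height at most $\lfloor\log n\rfloor$. Define $R$ by joining adjacent orbits completely. This graph is $\Lambda$-invariant and has diameter at most $2\lfloor\log n\rfloor$. Every core node is adjacent to an anchor, so $G_\tau$ has diameter at most $D_0$.

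Each $B_v$ is an orbit of $P'$, so nodes outside the core have degree at most $3w+|B_v|\le4w\le d$. Core nodes have degree at most $7$. ∎

### C.3 Finding independent rotors

**Lemma 3.** *Consider either $2$-rotors or squares. If $\Gamma$ has at most $M$ independent rotors of this type, then it has a subgroup $\Gamma'$ with no rotor of this type and $\log|\Gamma:\Gamma'|\le20M\log^2n$.*

*Proof.* Put $H_1=\Gamma$. As long as $H_t$ has a rotor $(B_t,A_t)$ of the given type, let $H_{t+1}$ be the pointwise stabilizer of $B_t$ in $H_t$. The sets $B_t$ are disjoint. After $N$ steps, the process ends with a group $\Gamma'=H_{N+1}$ of index at most $n^{4N}$. It suffices to show that $N\le M(1+4\log n)$.

For $S\le\Gamma$, let $Y_t(S)$ be the set of maps $B_t\to V$ obtained by restricting elements of $S\cap H_t$. Put $\rho_t(S)=|Y_t(S)|/|Y_t(\Gamma)|\le1$. This ratio can only decrease when $S$ shrinks. Since $|Y_t(S)|=|S\cap H_t:S\cap H_{t+1}|$, the product telescopes:
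$$\prod_{t=1}^N\rho_t(S)=\frac{|S:S\cap\Gamma'|}{|\Gamma:\Gamma'|}\ge\frac1{|\Gamma:S|}.\tag{3}$$

If $\rho_t(S)>1/2$, then $S\cap H_t$ has the rotor $(B_t,A_t)$. Indeed, for $a\in A_t$, the sets $Y_t(S)$ and $Y_t(S)\circ a$ each contain more than half of $Y_t(\Gamma)$. So $h|_{B_t}\circ a=h'|_{B_t}$ for some $h,h'\in S\cap H_t$, and $h^{-1}h'$ restricts to $a$.

Start with $S=\Gamma$ and scan $t=N,\dots,1$. Whenever $\rho_t(S)>1/2$, select $t$ and replace $S$ by the pointwise stabilizer of $B_t$ in $S$. When $t$ is selected, $S\cap H_t$ fixes the rotors selected before it and all rotors of smaller index. The selected rotors are therefore independent, and their number $r$ is at most $M$.

The final group $S$ has index at most $n^{4r}$ and satisfies $\rho_t(S)\le1/2$ for every unselected $t$. By (3), $N-r\le4r\log n$. ∎

**Lemma 4.** *A $p$-group $P\le\mathfrak S_n$ has at least $\log|P|/(3\log^2n)$ independent $p$-rotors.*

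*Proof.* Let $N$ be a maximal abelian normal subgroup of $P$. We use the standard fact that such a subgroup of a $p$-group is its own centralizer. Choose an inclusion-minimal family $O_1,\dots,O_b$ of $N$-orbits on whose union $N$ acts faithfully.

By minimality, for each $t$ some element of $N$ of order $p$ acts nontrivially on $O_t$ and trivially on the other chosen orbits. Taking one of its $p$-cycles in $O_t$, for each $t$, gives $b$ independent $p$-rotors.

The group induced by $N$ on $O_t$ is abelian and transitive, so it has order at most $n$. It is generated by at most $\log n$ elements, and thus has at most $n^{\log n}$ automorphisms. Faithfulness gives $|N|\le n^b$.

The group $P$ permutes the $N$-orbits, so the subgroup preserving each $O_t$ has index at most $n^b$. This subgroup acts by conjugation on the $b$ induced groups. An element acting trivially on all of them centralizes $N$, by faithfulness, and so belongs to $N$. Therefore $|P|\le n^b\cdot n^{b\log n}\cdot n^b$, which gives $\log|P|\le3b\log^2n$. ∎

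We next recall a standard decomposition. Let $H$ be transitive on $O$, and take a maximal chain of blocks $\{x\}=C_0\subset\dots\subset C_r=O$. The setwise stabilizer of $C_i$ induces a primitive group $R_i$ on the $k_i=|C_i|/|C_{i-1}|$ translates of $C_{i-1}$ inside $C_i$. The group $H^O$ induced on $O$ embeds in the iterated wreath product of the $R_i$, so
$$|H^O|\ \text{ divides }\ \prod_{i=1}^r|R_i|^{|O|/|C_i|}.\tag{4}$$

**Lemma 5.** *Let $H\le\mathfrak S_n$ have odd order, and let $s_p$ be the number of identifiers moved by a Sylow $p$-subgroup. Then $\sum_ps_p\le4n\log n$.*

*Proof.* Groups of odd order are solvable [18], and a primitive solvable group of degree $k$ has order at most $k^4$ [19, 20]. For each orbit $O$, it follows that $\prod_i|R_i|\le|O|^4$. By (4), at most $4\log n$ primes divide $|H^O|$. Only the Sylow subgroups for these primes can move a point of $O$. ∎

### C.4 Conclusion

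Let $\Gamma$ be $(d,T)$-universal. Put $L=4D_0+T$ and $K=2L+2=O(T\log n)$. By Lemma 1, $\Gamma$ has no frame for $C_K$ with graphs in $\mathcal G(d,D_0)$. By Lemma 2, a subgroup moving $s$ identifiers therefore has at most $16s/d+4\sqrt{Ks/p}$ independent $p$-rotors, for every prime $p$.

Lemma 3 now gives a subgroup $\Gamma'$ with no $2$-rotor and
$$\log|\Gamma:\Gamma'|=O\big((n/d+\sqrt{Kn})\log^2n\big).$$
The group $\Gamma'$ contains no involution, so its order is odd. Applying Lemma 4 to one Sylow subgroup for each prime yields
$$\log|\Gamma'|\le3\log^2n\sum_{p\le n}\Big(\frac{16s_p}{d}+4\sqrt{\frac{Ks_p}{p}}\Big).$$
By Lemma 5 and the Cauchy–Schwarz inequality,
$$\sum_{p\le n}\sqrt{s_p/p}\le\Big(\sum_ps_p\Big)^{1/2}\Big(\sum_{p\le n}\frac1p\Big)^{1/2}\le2\sqrt n\,\log n.$$
Hence $\log|\Gamma|=O\big((n/d+\sqrt{Kn})\log^3n\big)$. Substituting $K=O(T\log n)$ proves the upper bound. ∎

## Appendix D. Proof of Theorem 2

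The lower bound is Proposition 3 with $\lfloor n/2\rfloor$ cells of size two. For the upper bound, we need one more lemma. Its proof uses the classical way of obtaining 3-cycles as commutators.

**Lemma 6.** *A group $H\le\mathfrak S_n$ with no square has order at most $144^n$.*

*Proof.* It suffices to show that $|H^O|\le144^{|O|}$ for each orbit $O$. In the notation of (4), fix $i$ and write $b=|C_{i-1}|$ and $k=k_i$. We claim that $|R_i|\le(6b)^k$.

A primitive group of degree $k$ that does not contain the alternating group has order less than $4^k$ [21]. The claim also holds if $k\le6b$, since $|R_i|\le k^k$. It remains to exclude the case where $R_i$ contains the alternating group and $k\ge6b+1$.

In that case, choose an odd prime $q$ with $b<q\le2b+1$. Since $3(q-1)+1\le k$, the group $R_i$ contains three $q$-cycles whose supports share one block $C$ and are otherwise disjoint. Lift them to $H$ and take powers with exponents prime to $q$, to obtain lifts $h_1,h_2,h_3$ of $q$-cycles with the same supports, each of order a power of $q$. As $b<q$, each $h_t$ fixes pointwise every block in $C_i$ outside its cycle.

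Take $x\in C$ and put $x_t=h_tx$. For $s\ne t$, the element $h_s$ fixes both $h_tx$ and $h_t^{-1}x$. It follows that $h_sh_th_s^{-1}h_t^{-1}$ maps $x\mapsto x_s\mapsto x_t\mapsto x$ and fixes the remaining point of $\{x,x_1,x_2,x_3\}$. These 3-cycles generate the alternating group on four points, which contains a regular $\mathbb Z_2^2$. So $H$ has a square, a contradiction.

The claim follows. Since $|C_t|\ge2^t$ and $\log(6b)/b$ is decreasing for $b\ge1$, (4) gives
$$\log|H^O|\le|O|\sum_{i=1}^r\frac{\log(6|C_{i-1}|)}{|C_{i-1}|}\le|O|\sum_{t\ge0}\frac{t+\log6}{2^t}=|O|\log144.\qquad∎$$

Now let $\Gamma$ be $(d,\infty)$-universal. For the prism, Lemma 1 holds at every depth. By Lemma 2 with $K=6$ and $p=2$, the group $\Gamma$ therefore has at most $M=16n/d+4\sqrt{3n}$ independent squares. Lemma 3 gives a subgroup with no square whose index has logarithm at most $20M\log^2n$. By Lemma 6,
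$$\log|\Gamma|\le n\log144+20\Big(\frac{16n}{d}+4\sqrt{3n}\Big)\log^2n.\qquad∎$$
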